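# A Short Proof that Loading a Small Neural Network Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parberry proved that loading a 6 node neural network with node function set $\mathcal{AC}_1^0$ is $\mathcal{NP}$ complete, by an argument that gives hardness for every larger node function set as well. We give a short proof, in the same generality, that needs only 5 nodes. The values of two nodes are read as a coloring with four colors, two of which cannot occur. The same argument proves his 4 node theorem for networks with an equality function. A separate short reduction proves his analog theorem with 2 nodes in place of 6.

## 1 Introduction

Judd [4] established that it is $\mathcal{NP}$ complete to decide whether a given neural architecture can be made to perform a given set of tasks. Parberry [7] showed that 6 nodes are enough when the node function set is $\mathcal{AC}_1^0$, the conjunctions and disjunctions of literals. His hardness result survives any enlargement of the node function set.

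This generality sets his theorem apart from the results of Pitt and Valiant [8] on 2-term DNF, Blum and Rivest [1] on 3 threshold nodes, and Lin and Vitter [5] on 2 threshold nodes. In those problems some node sees the entire input, and it could memorize the tasks if its function were unrestricted.

Parberry controls unrestricted nodes by forcing their behavior. One family of tasks dictates the truth table of an equality test, a second makes three nodes store the same truth assignment, a third makes them respect negation, and a fourth checks the clauses. He carries this out for 4 nodes with equality as an extra node function. For 6 nodes he sketches a modification in which a subcircuit is forced to compute equality.

Our proof does not force any node to compute a particular function. The network has one output and no don't-care values. From a loaded network we extract a solution by looking at just two nodes and counting colors. Since the rest of the network is never examined, one task set and one argument serve for both Boolean theorems. The third storage node also becomes unnecessary, which lowers 6 to 5.

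We keep Parberry's three blocks of unary inputs, his use of a disjunction as a lookup table, and his equality test in the intended solution. Like Blum and Rivest, we start from set splitting, which avoids negations. Reading intermediate values as colors is a familiar device in functional decomposition; see Sapiecha, Selvaraj, and Pleban [9], and Boros et al. [2], who prove $\mathcal{NP}$ completeness results for decomposing partially defined Boolean functions. We claim no novelty for that device, or for hardness when all Boolean functions are allowed.

The only results we assume are the $\mathcal{NP}$ completeness of set splitting and of 3SAT. Section 2 gives the definitions, Section 3 the proofs, and Section 4 some closing remarks.

## 2 The Loading Problem

Let $\mathbb{B}=\{0,1\}$. An *architecture* is a directed acyclic graph whose vertices are *inputs* and *nodes*, with some nodes designated as *outputs*. Inputs have no predecessors, and each node *reads* its predecessors. A *neural network* is obtained by giving each node a function of the values it reads, drawn from a *node function set* $\mathcal{F}$ of Boolean functions. The set $\mathcal{AC}_1^0$ consists of the conjunctions and disjunctions of any selection of the arguments, each possibly complemented.

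A *task* is an input string together with the required output values, some of which may be left unspecified. A network *supports* a set of tasks if it meets all of these requirements.

> **The Loading Problem for $\mathcal{F}$**
> INSTANCE: An architecture and a finite set of tasks.
> QUESTION: Can the nodes be given functions from $\mathcal{F}$ so that the network supports the tasks?

For $\mathcal{AC}_1^0$, with or without the three-input equality function, this problem is in $\mathcal{NP}$: guess the node functions and evaluate. More generally, it is in $\mathcal{NP}$ whenever the one node problem for $\mathcal{F}$ is, since we can guess the value of every node on every task and certify the nodes separately. It therefore suffices to prove hardness. Hardness for a given number of nodes implies hardness for any larger number, by adding nodes that are not outputs and that no node reads.

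## 3 The Main Result

The theorems are numbered to match their counterparts in [7].

**Theorem 3.1** *If $\mathcal{F}$ contains $\mathcal{AC}_1^0$ and the three-input equality function, then loading 4 node networks over $\mathcal{F}$ is $\mathcal{NP}$ hard. If $\mathcal{F}$ consists of just these functions, it is $\mathcal{NP}$ complete.*

PROOF: We reduce from the following $\mathcal{NP}$ complete problem, which is not-all-equal 3SAT without negations (Schaefer [10]; Garey and Johnson [3, Problem SP4]).

> **Set Splitting**
> INSTANCE: A set $S$ of triples of points from $\{1,\ldots,n\}$.
> QUESTION: Can the points be colored with two colors so that no triple is monochromatic?

Triples are ordered and may repeat a point. By adding two points and renumbering, we may assume that points 1 and 2 occur in no triple. Now add to $S$ the triples $(1,2,k)$ and $(2,1,k)$ for all $1\le k\le n$. This does not change the answer, since 1 and 2 can be given different colors.

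The inputs form three blocks $x,y,z\in\mathbb{B}^n$. Node $u$ reads $x$, node $v$ reads $y$, node $w$ reads $z$, and the output node reads $u,v,w$. Let $e_i\in\mathbb{B}^n$ have a single 1, in position $i$. The tasks are

$$
(e_k\,e_k\,e_k,\ 1)\quad\text{for } 1\le k\le n,
\qquad\qquad
(e_i\,e_j\,e_k,\ 0)\quad\text{for } (i,j,k)\in S.
$$

They can be written down in polynomial time.

Suppose that the points are colored red and blue with no monochromatic triple, and let $R$ be the set of red points. Put

$$
u=\bigvee_{i\in R}x_i,\qquad v=\bigvee_{i\in R}y_i,\qquad w=\bigvee_{i\in R}z_i,
$$

and let the output node test whether $u=v=w$. The output on $e_ie_je_k$ is 1 exactly when $i,j,k$ have the same color, so the tasks are supported.

Conversely, suppose that some Boolean node functions support the tasks. We use only the following property of the architecture.

> $(*)$ The output is determined by the bit $u(x)$, the bit $v(y)$, and the string $z$.

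Write $u_i=u(e_i)$ and $v_i=v(e_i)$, and color each point $k$ with the pair $(u_k,v_k)\in\mathbb{B}^2$. For $(i,j,k)\in S$, the inputs $e_ie_je_k$ and $e_ke_ke_k$ have the same $z$ and different outputs. Hence by $(*)$,

$$
(u_i,v_j)\ne(u_k,v_k).
$$

In particular, no triple is monochromatic. Applied to the triples $(1,2,k)$ and $(2,1,k)$, the inequality says that no point has color $(u_1,v_2)$ or $(u_2,v_1)$. These two colors are distinct, since otherwise $v_1=v_2$ and point 1 would have color $(u_1,v_2)$. Thus at most two of the four colors are used, and the coloring solves the set splitting instance. □

For example, the single triple $(3,4,5)$ gives $n=5$. There are five positive tasks such as $(00100\ 00100\ 00100,\,1)$, the negative task $(00100\ 00010\ 00001,\,0)$, and ten negative tasks for the added triples.

The converse holds for every architecture with property $(*)$. To dispense with equality, we need only exhibit the intended solution on another such architecture.

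**Theorem 3.2** *If $\mathcal{F}$ contains $\mathcal{AC}_1^0$, then loading 5 node networks over $\mathcal{F}$ is $\mathcal{NP}$ hard, and hence so is loading 6 node networks. For $\mathcal{F}=\mathcal{AC}_1^0$ both problems are $\mathcal{NP}$ complete.*

PROOF: Keep the tasks and the nodes $u,v$. Replace the other two nodes by nodes $r$ and $b$, each reading $u,v,z$, and an output node reading $r,b$. Property $(*)$ still holds, so any network that supports the tasks yields a solution of the set splitting instance.

Given a solution with red set $R$, define $u,v$ as before, put

$$
r=u\wedge v\wedge\bigwedge_{i\notin R}\overline{z}_i,
\qquad
b=\overline{u}\wedge\overline{v}\wedge\bigwedge_{i\in R}\overline{z}_i,
$$

and let the output be $r\vee b$. All five functions are in $\mathcal{AC}_1^0$. On input $e_ie_je_k$, we have $r=1$ exactly when $i,j,k$ are all red, and $b=1$ exactly when they are all blue. So the tasks are supported. □

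This completes the proof of the main result. Parberry also states a version for analog networks, referring to techniques of Judd for its proof. Counting colors does not apply to real-valued nodes, so we give a direct argument. It uses a two node cascade, as in [5], and the classical summation argument of threshold logic [6].

Fix a nondecreasing function $g:\mathbb{R}\to(0,1)$ with limit 0 at $-\infty$ and limit 1 at $+\infty$. An *analog node* applies $g$ to a weighted sum of the values it reads. Its value is never exactly Boolean, so a rounding convention is needed, which [7] leaves implicit. Fix any $0<\alpha\le\beta<1$, and count an output below $\alpha$ as 0 and an output above $\beta$ as 1. The following holds for every such $g,\alpha,\beta$, whether or not the sums may include a constant term.

**Theorem 3.3** *Loading analog networks of 2 nodes, and hence of 6 nodes, is $\mathcal{NP}$ hard.*

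PROOF: We reduce from 3SAT [3]: given clauses $C_1,\ldots,C_m$, each a disjunction of literals on three distinct variables among $\xi_1,\ldots,\xi_n$, decide whether they can all be satisfied.

The inputs are $x\in\mathbb{B}^n$, $y\in\mathbb{B}^m$, and $z\in\mathbb{B}^{3m}$, the last indexed by pairs $jk$ with $1\le j\le m$ and $1\le k\le 3$. Node $u$ reads $x,y$, and the output node $v$ reads $u,y,z$. Write $e_j$ and $e_{jk}$ for the unit vectors in the $y$ and $z$ blocks. Choose an assignment $a_j\in\mathbb{B}^n$ that falsifies $C_j$, and obtain $a_{jk}$ from it by flipping the variable in the $k$th literal of $C_j$. Each clause $C_j$ has five tasks:

$$
(a_{jk}\,e_j\,e_{jk},\ 1)\ \ \text{for } k=1,2,3,
\qquad
(a_j\,e_j\,0^{3m},\ 0),
\qquad
(a_j\,e_j\,(e_{j1}+e_{j2}+e_{j3}),\ 0).
$$

Given a satisfying assignment, select one true literal in each clause. Choose $M>0$ with $g(-M)<1/8$ and $g(M)>5/8$. At $u$, give $x_i$ weight $2M$ if $\xi_i$ is true and $-2M$ otherwise, and choose the weight of $y_j$ so that the sum on $a_je_j$ is $-M$. The sum on $a_{jk}e_j$ is then $M$ when literal $k$ is selected. At $v$, give $u$ weight 8 and every $y_j$ weight $-1$. Give $z_{jk}$ weight $-4$ if literal $k$ of $C_j$ is selected, and weight 2 otherwise.

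The sum at $v$ is $8g(-M)-1<0$ on both negative tasks of a clause. It is $8g(M)-5>0$ on the selected positive task, and it exceeds 1 on the other two. Multiplying the weights of $v$ by a large constant makes the network support the tasks.

Conversely, suppose that the tasks are supported. Let $w_i$ be the weight of $x_i$ at $u$, and let $\lambda$ be the weight of $u$ at $v$. Set $\xi_i$ true exactly when $\lambda w_i>0$. The sum at $v$ is larger on every positive task than on every negative task. For a clause $C_j$, add its three positive sums, and subtract its first negative sum twice and its second once. The contributions of $y$, $z$, and any constant term cancel, leaving

$$
\sum_{k=1}^{3}\lambda\bigl(u(a_{jk}e_j)-u(a_je_j)\bigr)>0.
$$

Choose $k$ whose term is positive. If the $k$th literal is $\xi_i$, the flip adds $w_i$ to the sum at $u$, so monotonicity of $g$ gives $\lambda w_i>0$. If it is $\overline{\xi}_i$, the flip subtracts $w_i$, so $\lambda w_i<0$. In either case the literal is true, and $C_j$ is satisfied. □

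## 4 Conclusion and Open Problems

The Boolean hardness results rest on a single feature of the architecture: two input blocks each reach the rest of the network through one bit. Enlarging the node function set cannot change this, which explains why the results hold in such generality.

Parberry asked whether his three problems stay hard with fewer nodes. Theorems 3.2 and 3.3 give a positive answer for two of them, the former for all $\mathcal{F}\supseteq\mathcal{AC}_1^0$ at once. We do not settle whether 4 nodes suffice for every such $\mathcal{F}$, or whether an equally short reduction can treat Boolean and analog nodes together.

## References

[1] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127, 1992.

[2] E. Boros, V. Gurvich, P. L. Hammer, T. Ibaraki, and A. Kogan. Decompositions of partially defined Boolean functions. DIMACS Technical Report 94-09, 1994.

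[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

[5] J.-H. Lin and J. S. Vitter. Complexity results on learning by neural nets. *Machine Learning*, 6:211–230, 1991.

[6] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[7] I. Parberry. On the complexity of learning with a small number of nodes. In *Proc. International Joint Conference on Neural Networks*, 1992.

[8] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[9] P. Sapiecha, H. Selvaraj, and M. Pleban. Decomposition of Boolean relations and functions in logic synthesis and data analysis. In *Rough Sets and Current Trends in Computing (RSCTC 2000)*, pages 487–494. Springer, 2001.

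[10] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. Tenth Annual ACM Symposium on Theory of Computing*, pages 216–226, 1978.
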